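# Global Rewards Alone Make Restless Bandits PSPACE-Hard to Approximate Beyond 1 − 1/e

Claude

*Autonomous unpublished manuscript*

## Abstract

Restless multi-armed bandits with global rewards (RMAB-G) couple their arms in two ways: through a budget and through a non-separable reward. The known hardness proofs for RMAB-G depend on the budget. We ask how much difficulty comes from the reward alone. We remove the budget and take the food rescue reward, which is the probability that some notified volunteer accepts. Here a linear program gives a $1-1/e$ approximation. We prove that every larger constant ratio is PSPACE-hard. Consequently, unless PSPACE = MA, polynomial-size policies cannot guarantee a larger constant ratio, even if unlimited time is spent finding them. The proof rests on a PCP theorem for games against nature with arbitrarily small robust soundness.

## 1 Introduction

In a restless multi-armed bandit (RMAB), a planner pulls at most $K$ of $N$ Markovian arms in each step [2]. Raman, Shi, and Fang [1] introduced RMAB-G, which adds a reward that does not split across arms. Their main example is food rescue, where a trip is completed if at least one notified volunteer accepts it.

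They prove two hardness results. RMAB-G is PSPACE-hard, because setting the global reward to zero recovers RMAB [3]. It is also NP-hard to approximate beyond $1-1/e$, because a single step contains budgeted submodular maximization [4]. The first proof discards the global reward, the second discards the dynamics, and both need the budget. Neither settles how hard it is to coordinate arms over time when they share only a reward.

This matters for policy design. The instances behind the $1-1/e$ bound have optimal policies that are $N$ bits long. The bound therefore leaves open whether a well-trained network, better indices, or an exact solver for each step could always come close to optimal.

We show that they cannot, under standard complexity assumptions. With no budget and the food rescue reward, the approximation problem passes directly from polynomial time to PSPACE-complete at $1-1/e$.

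Our contributions are: (1) We prove this threshold, and show that the hardness extends to arms with a constant number of states under the Subset reward; (2) We deduce a matching limit on all polynomial-size policies, including those that call an integer programming solver; and (3) We prove a PCP theorem for games against nature in which, on false instances, every accepted view disagrees with almost all of what the verifier reads.

## 2 Background and Notation

Each arm $i\in[N]$ has a finite state space $\mathcal S$, actions $\{0,1\}$, explicitly given rational transitions $P_i$, and an initial state. Arms move independently given the actions. The planner sees all states and must satisfy $\sum_i a_i\le K$, so $K=N$ means there is no budget. We set per-arm rewards to zero and use two global rewards from [1]:

1. **Probability**: $R_{\rm glob}(\mathbf s,\mathbf a)=1-\prod_i(1-a_ip_i(s_i))$, where $p_i(s)\in[0,1]$.
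2. **Subset**: $R_{\rm glob}(\mathbf s,\mathbf a)=\big|\bigcup_{i:a_i=1}Y_i(s_i)\big|/|U|$, where $Y_i(s)\subseteq U$. In [1] this reward has two states and $Y_i(0)=\emptyset$.

Policies may be randomized and history-dependent. The value of a policy is
$$(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tR_{\rm glob}(\mathbf s^{(t)},\mathbf a^{(t)}),$$
and OPT is the largest value. We take $\gamma=1-1/H$ with $H$ written in unary, so the effective horizon is polynomial. We say explicitly when we use long-run average reward instead.

Our reductions start from the PSPACE-complete problem of deciding whether a quantified Boolean formula $\varphi$ is true. A *constant* may depend on accuracy parameters but not on $\varphi$. The maximum of an empty set is $0$.

## 3 The Complexity of RMAB-G Without a Budget

**Theorem 1.** *For every $0<\varepsilon<1/(2e)$, it is PSPACE-complete to distinguish*
$$\mathrm{OPT}\ge1-\varepsilon\qquad\text{from}\qquad\mathrm{OPT}\le1-1/e+\varepsilon$$
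*for RMAB-G with $K=N$ and the Probability reward, even when all $p_i(s)\in\{0,1\}$. The hard instances keep this gap under every budget $K\ge1$ and under average reward.*

In these instances the best immediate action is obvious: notify any volunteer who would accept. All of the difficulty lies in planning. A standard rounding argument [6] shows that the constant is tight.

**Proposition 2.** *For $K=N$ and the Probability or Subset reward, a policy of value at least $(1-1/e)\,\mathrm{OPT}$ can be computed in polynomial time.*

PSPACE-hardness also limits which policies exist.

**Definition 1. Compact policy** - A policy has *size $m$* if a Boolean circuit of size $m$ maps the current state, a memory string, and fresh random bits to the action and the next memory string.

**Corollary 3.** *Suppose that for some $\varepsilon>0$ and some polynomial, every instance with $K=N$ and the Probability reward has a policy of that polynomial size with value at least $(1-1/e+\varepsilon)\,\mathrm{OPT}$. Then $\mathrm{PSPACE}=\mathrm{MA}$. If the circuits may also use SAT oracle gates, then $\mathrm{PSPACE}=\Sigma_3^p$.*

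Either conclusion collapses the polynomial hierarchy. The corollary places no limit on the time used to find the policy. It covers pre-computed priority orders and tree search with polynomially many efficient rollouts. It also covers finite-precision Q-networks of polynomial size, even when they are maximized exactly over all actions.

The arms in Theorem 1 contain a clock. Under the Subset reward, the clock can be removed.

**Theorem 4.** *For every $\varepsilon>0$ there is a constant $C$ such that the gap in Theorem 1 is PSPACE-hard under average reward for RMAB-G with $K=N$, the Subset reward, and $|\mathcal S|\le C$.*

We derive Theorems 1 and 4 from the games in Section 4. Appendix C proves all four statements.

## 4 Games Against Nature

### 4.1 Table Games and Local Tests

**Definition 2. Table game** - A table game has a set of *cells*, partitioned into ordered rounds. Each cell $v$ has a label set $A_v$, and there is a common coin set $B$. In each round the planner, who has seen all earlier rounds, writes a label in every cell of the round. Nature then writes an independent uniform coin in each of those cells. The outcome is a *table* $y$, whose *symbol* $y_v\in A_v\times B$ is the label together with the coin.

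Each cell will become one arm.

**Definition 3. Test** - A test $\tau$ consists of cells $v(\tau,1),\dots,v(\tau,q)$, possibly repeated, and a set $\mathrm{Acc}_\tau$ of accepted $q$-tuples of symbols, called *views*. Its score on a table $y$ is
$$\mathrm{score}_\tau(y)=\max_{\zeta\in\mathrm{Acc}_\tau}\ \frac1q\,\big|\{m:\zeta_m=y_{v(\tau,m)}\}\big|.$$

**Theorem 5.** *For every $\delta>0$, a polynomial-time algorithm maps $\varphi$ to a table game and a list $\mathcal T$ of tests. The alphabets and the common length $q$ of the tests are constant, every $\mathrm{Acc}_\tau$ is nonempty, and:*

1. *If $\varphi$ is true, some strategy always obtains score $1$ on every test.*
2. *If $\varphi$ is false, every strategy has $\mathbb E\,\mathrm{score}_\tau(y)\le\delta$, where $\tau$ is uniform in $\mathcal T$ and independent of $y$.*

The theorem of Condon et al. [5] gives a score bounded away from $1$, whereas we need a score near $0$. For NP one gets there by parallel repetition, which asks for a new symbol for every tuple of old symbols. That step does not directly apply here, because nature writes each coin in only one cell.

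We proceed in two stages. First, we divide the cells into layers of polynomially increasing size. The coins of each layer challenge the labels of all larger layers. If $\varphi$ is false, a valid table can then match essentially only one layer in each round. Second, we make validity locally testable by appending further copies of the game, which carry proofs about the earlier copies. Appendix A gives the details.

### 4.2 From Tests to Coverage

A *coverage game* is a table game with a set $Y_v(\sigma)\subseteq U$ for each cell $v$ and symbol $\sigma$. Its payoff is $|\bigcup_vY_v(y_v)|/|U|$.

**Theorem 6.** *For every $\varepsilon>0$, a polynomial-time algorithm maps $\varphi$ to a coverage game with constant alphabets. If $\varphi$ is true, some strategy always has payoff $1$. If $\varphi$ is false, every strategy has expected payoff at most $1-1/e+\varepsilon$.*

In the construction, a cell can avoid overlapping an earlier cell only by reporting that cell's symbol correctly. Reports must come from accepted views, so they are almost always wrong when $\varphi$ is false.

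**Example 4.1.** Let a random element of $U$ mark each symbol independently with probability $1/2$. A first cell with symbol $\sigma$ covers the element if $\sigma$ is marked. A second cell reports $\sigma'$ and covers the element if $\sigma'$ is unmarked. The payoff is $1$ if $\sigma'=\sigma$ and $3/4$ otherwise.

Appendix B extends this example to $k$ cells, where $3/4$ becomes $1-(1-1/k)^k$.

## 5 Related Works

**Restless Bandits and Submodular Planning** The PSPACE-hardness of RMAB [3] depends on the budget, since an RMAB with $K=N$ splits into $N$ small MDPs. Chen et al. [7] study independent agents with a submodular team reward. They prove NP-hardness for one step and give a $1/2$ approximation. Ben-Ameur et al. [8] prove NP-hardness beyond $1-1/e$ for monitoring with Markovian robots. These results, like the approximation bound in [1], establish NP-hardness and do not exclude good compact policies.

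**PSPACE-Hardness of Approximation** The closest work is that of Condon et al. [5], who prove a PCP theorem for games against nature. They deduce that stochastic MAX-SAT is PSPACE-hard to approximate within some constant. Applications to online Bayesian matching [9, 10] likewise concern constants close to $1$. Hirahara and Ohsaka [12] obtain an optimal PSPACE-hardness factor for a reconfiguration problem, where nature plays no role. We know of no earlier PSPACE-hardness result for stochastic planning whose constant factor matches a polynomial-time algorithm.

**Proof Techniques** We use the arithmetization of Shamir and Shen [14, 15] and the curve technique of Lund et al. [13]. Restating the history in each round, so that a protocol survives cheating in some rounds, follows [5]. Drucker [11] uses random strings that are far from every bad challenge in his PCP for AM. Robust soundness was introduced in [16]. Our Lemma 9 is a weak form of the decodable PCPs of [19, 20], and we derive it from [17, 18]. Our marking construction is a sequential variant of Feige's partition systems [4]. The new steps are the layering in Lemma 8, the amplification in Theorem 5, and their use in Theorem 6.

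## 6 Limitations and Conclusion

**Limitations** - Our results are worst-case and do not cover the two-state arms used in the experiments of [1]. The degree of our polynomial reductions and the constant $C$ grow quickly as $\varepsilon$ shrinks. Theorem 4 uses exponentially small transition probabilities. The matching algorithm is for $K=N$ with discounted reward, and we do not claim that it extends to smaller budgets.

**Conclusion** - A global reward alone makes approximate planning PSPACE-hard, even when each step is trivial to optimize. Without a budget, running the arms independently achieves $1-1/e$ for the food rescue reward. Unless the polynomial hierarchy collapses, no compact form of coordination guarantees a larger constant.

## A Proofs for Table Games

### A.1 A Protocol That Needs Few Good Rounds

By padding, assume that $\varphi$ is a quantified 3-CNF with $n$ variables and at most $n$ clauses, where $n$ is sufficiently large.

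We recall the arithmetization of [14, 15] over a field $F$. Let $f_0$ be the usual polynomial for the 3-CNF. Eliminate the quantifiers from the inside out, and linearize all $n$ variables before each elimination. This gives polynomials $f_0,\dots,f_D$ on $F^n$ of total degree at most $3n$, where $D=n(n+1)$. We can evaluate $f_0$ efficiently, and $f_D$ is the constant $1$ or $0$ according to the truth of $\varphi$. Moreover,
$$f_i(u)=O_i\big(u,f_{i-1}(u^0),f_{i-1}(u^1)\big).\tag{1}$$
Here $u^b$ is $u$ with a coordinate $j=j(i)$ set to $b$. The operator $O_i(u,x_0,x_1)$ is one of $x_0x_1$, $\;1-(1-x_0)(1-x_1)$, and $(1-u_j)x_0+u_jx_1$.

Fix $T$ with $|F|\ge2T$. The following $T$-round protocol keeps a growing list of *claims*. A claim $(i,u,x)$ has level $i$ and asserts that $f_i(u)=x$. Initially the only claim is $(D,0,1)$. Round $t$ has three steps.

1. For each $i\in[D]$, let $u_1,\dots,u_c$ be the points of the current level-$i$ claims, so $c\le T$. Let $\Gamma_{t,i}:F\to F^n$ be the curve of degree less than $2c$ that maps the first $2c$ elements of $F$ to $u_1^0,u_1^1,\dots,u_c^0,u_c^1$. If $c=0$, use the zero curve.
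2. The prover sends univariate polynomials $g_{t,1},\dots,g_{t,D}$ of degree at most $6nT$. The honest choice is $g_{t,i}=f_{i-1}\circ\Gamma_{t,i}$.
3. A challenge $r_t\in F$ is given. For each $i\in[D]$, the claim $(i-1,\Gamma_{t,i}(r_t),g_{t,i}(r_t))$ is added.

A transcript is *valid* if two conditions hold:

- For every $t$ and $i\ge1$, each level-$i$ claim present at the start of round $t$ satisfies (1) when the two values of $f_{i-1}$ are read from $g_{t,i}$.
- Every level-$0$ claim is true.

Validity can be checked in polynomial time. Let $h_t$ be the prefix of the transcript just before $r_t$. Let $\mathrm{Bad}(h_t)$ be the set of all roots of those polynomials $g_{t,i}-f_{i-1}\circ\Gamma_{t,i}$ that are not identically zero. Then $|\mathrm{Bad}(h_t)|\le6nTD$.

**Lemma 7.** *If $\varphi$ is true, honest messages give a valid transcript for every sequence of challenges. If $\varphi$ is false, every valid transcript has fewer than $D$ rounds with $r_t\notin\mathrm{Bad}(h_t)$.*

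*Proof.* In the first case every claim is true, so both conditions hold.

In the second case, let $i$ be the lowest level that currently holds a false claim. Initially $i=D$. It never increases, and validity keeps it at least $1$. In every round $g_{t,i}\ne f_{i-1}\circ\Gamma_{t,i}$, since otherwise validity and (1) would make all level-$i$ claims true. If $r_t\notin\mathrm{Bad}(h_t)$, the new claim at level $i-1$ is therefore false, and $i$ decreases. This can happen at most $D-1$ times. ∎

### A.2 A Game That Ends Far from Every Valid Table

**Lemma 8.** *For every $\delta>0$, a polynomial-time algorithm maps $\varphi$ to a table game $G_0$ with constant alphabets, a circuit that recognizes a set of valid tables, and a distribution $\mu$ on cells. The distribution has full support and is uniform over an explicit list with repetitions. If $\varphi$ is true, some strategy always produces a valid table. If $\varphi$ is false, every strategy satisfies*
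$$\mathbb E_y\ \max_{z\ \mathrm{valid}}\ \Pr_{v\sim\mu}[z_v=y_v]\le\delta .$$

*Proof.* Choose an integer $L\ge\max(2,4/\delta)$. Put $\eta=1/L$ and $T=L^2D$, and let $|B|\ge2L$ be a power of two.

**Construction.** The game has $T$ rounds. Round $t$ consists of blocks $(t,1),\dots,(t,L)$, and block $(t,j)$ has $n_j$ cells. We identify $B^{n_j}$ with a field $F_j$ of characteristic two, which can be constructed in deterministic polynomial time [21].

We define the lengths in order, starting from $n_1=n$. For $j\ge2$, take a code $E_j$ whose messages are long enough to hold one transcript over each of $F_1,\dots,F_{j-1}$. We require a constant alphabet, a polynomial length $n_j\ge n$, and agreement at most $\eta^2/2$ between distinct codewords. A Reed–Solomon code concatenated with a Hadamard code over a large constant-size field has these properties. Since $L$ is constant, every $n_j$ is polynomial in $n$.

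Labels in block $(t,j)$ come from the alphabet of $E_j$. For $j=1$ there is only one label. The distribution $\mu$ picks a uniform block and then a uniform cell in it.

A table is valid if there are valid transcripts $\omega^1,\dots,\omega^{L-1}$ over $F_1,\dots,F_{L-1}$, with prefixes $h_t^i$, such that for all $t$:

- for $i<L$, the coins in block $(t,i)$ form the $t$-th challenge of $\omega^i$;
- for $j\ge2$, the labels in block $(t,j)$ form $E_j(h_t^1,\dots,h_t^{j-1})$, with the message padded by zeros.

The transcripts can be read from the coins and from block $(T,L)$, by inverting a linear code. Validity can therefore be checked in polynomial time.

**Completeness.** If $\varphi$ is true, the planner plays all $L-1$ protocols honestly and writes the required encodings. The table is valid by Lemma 7.

**Soundness.** Any word agrees with fewer than $2L$ codewords on more than an $\eta$ fraction of positions. Otherwise, by inclusion–exclusion, $2L$ agreement sets would have a union of measure greater than $2L\eta-\binom{2L}{2}\eta^2/2>1$. Call the tuples of prefixes encoded by these codewords the *list* of a block. The lists of round $t$ are fixed before its coins are drawn.

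Let $\mathcal E$ be the following event: for all $t$, all $i<j$, every tuple $(h^1,\dots,h^{j-1})$ in the list of block $(t,j)$, and every $r\in\mathrm{Bad}(h^i)$, the coins of block $(t,i)$ agree with $r$ on at most an $\eta$ fraction of positions. Each coin agrees with probability at most $\eta/2$. By Hoeffding's inequality and a union bound,
$$\Pr[\mathcal E\text{ fails}]\le TL^2\cdot2L\cdot6nTD\cdot e^{-\eta^2n/2}\le\eta$$
for large $n$.

Suppose $\varphi$ is false and $\mathcal E$ holds. Let $z$ be any valid table, with transcripts $\omega^i$. Call a block *matched* if $z$ and $y$ have the same symbol on more than an $\eta$ fraction of its cells.

Suppose blocks $(t,i)$ and $(t,j)$ are both matched, with $i<j$. Then the prefixes of $z$ belong to the list of block $(t,j)$. Also, the $t$-th challenge of $\omega^i$ agrees with the real coins on more than an $\eta$ fraction. By $\mathcal E$, this challenge is outside $\mathrm{Bad}(h_t^i)$.

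By Lemma 7, fewer than $LD=\eta T$ rounds therefore have two matched blocks. In every other round, the agreement is at most $1/L+\eta=2\eta$. So $z$ has total agreement at most $3\eta$, and the expectation in the lemma is at most $4\eta\le\delta$. ∎

### A.3 Checking Agreement Locally

We use two published results.

**PCPs of proximity** ([17, Corollary 9.3]; see also [11, Theorem 6]). There are constants $\beta\in(0,1]$ and $\Sigma_0$ and a polynomial-time algorithm with the following property. Given a circuit $\Phi$ on Boolean variables $X$, it outputs two-variable constraints on $X$ and on auxiliary variables over $\Sigma_0$. Every satisfying assignment of $\Phi$ extends to satisfy all constraints. If an assignment to $X$ has relative Hamming distance $\Delta$ from $\Phi^{-1}(1)$, every extension violates at least a $\beta\Delta$ fraction of them. The distance to the empty set is $1$.

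**Concentration under parallel repetition** ([18]). For every integer $A$ and all $\xi,\nu>0$, the following holds for all sufficiently large $\rho$. Consider any two-prover one-round game with at most $A$ answers per prover and value at most $V$. In $\rho$ parallel copies, the provers win at least $(V+\xi)\rho$ copies with probability at most $\nu$.

For the next lemma, fix constants $q$ and $\delta>0$ and a constant alphabet $\Sigma$. The input is a list $\mathcal T$ of $q$-tuples of cells that together contain every cell, and a circuit recognizing a set $Z$ of tables over $\Sigma$. Write $y|_\tau$ for the view of $y$ at $\tau$, and put
$$\alpha(y)=\max_{z\in Z}\ \Pr_{\tau\in\mathcal T,\,m\in[q]}\big[z_{v(\tau,m)}=y_{v(\tau,m)}\big].$$

**Lemma 9.** *There are constants $\rho,d$ and a constant alphabet $\Sigma'$ such that a set $\mathcal W$ and a list of checks can be computed in polynomial time. A check consists of $\tau_1,\dots,\tau_\rho\in\mathcal T$, positions $w_1,\dots,w_d\in\mathcal W$, and a set of accepted answers in $(\Sigma^q)^\rho\times(\Sigma')^d$. In a uniform check each $\tau_i$ is uniform, and every position occurs in some check. Moreover:*

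1. *For each $y\in Z$ there is a proof $\Pi:\mathcal W\to\Sigma'$ such that every check accepts $(y|_{\tau_1},\dots,y|_{\tau_\rho};\Pi(w_1),\dots,\Pi(w_d))$.*
2. *Fix any $y$ and $\Pi$. For an answer, let $a$ be the fraction of its first $\rho q$ symbols that agree with $y$, and let $b$ be the fraction of its last $d$ symbols that agree with $\Pi$. Then*
$$\mathbb E_{\rm check}\ \max_{\text{accepted answers}}\min(a,b)\le\alpha(y)+2\delta .$$

*Proof.* **Construction.** Pad $\Sigma$ so that its size is a power of two. For each $\tau$, introduce a block $X_\tau$ of $q\log_2|\Sigma|$ bits, which encodes a view. Let $\Phi$ accept exactly when the blocks are the views of a single table in $Z$. The blocks determine that table, so $\Phi$ has polynomial size. Apply the PCP of proximity to $\Phi$.

A *question* is a pair $(\tau,\kappa)$, where $\kappa$ is a constraint. It has $h=q\log_2|\Sigma|+2$ *slots*, which hold the variables of $X_\tau$ and of $\kappa$. A *local assignment* gives values to these variables.

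There is one check for each $\rho$-tuple of questions. Its $d=h^\rho$ positions are the tuples of variables obtained by choosing one slot from each question. Let $\mathcal W$ contain all such tuples, and let a proof symbol be a $\rho$-tuple of values. An answer is accepted if it is induced by $\rho$ local assignments, each satisfying its constraint. Part 1 follows by reading $\Pi$ from an assignment that encodes $y$ and satisfies all constraints.

**An auxiliary game.** Fix $y$ and write $\alpha=\alpha(y)$. Put $\Lambda=2h^2/\beta$ and $\lambda=1/(1+\Lambda)$. Consider the following two-prover game.

The first prover receives a uniform question and returns a local assignment. The second prover receives the variable in a uniform slot of that question, together with an independent flag $m$, and returns a value for the variable. The flag is $0$ with probability $1-\lambda$ and is otherwise uniform in $[q]$.

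- If $m=0$, they win when the local assignment satisfies $\kappa$ and agrees with the second prover.
- If $m\ne0$, they win when symbol $m$ of the first prover's view equals $y_{v(\tau,m)}$.

Fix deterministic strategies. Let $\sigma$ be the assignment used by the second prover on flag $0$, and let $f$ be the probability of losing given flag $0$. With probability at least $1-hf$, the local assignment satisfies $\kappa$ and agrees with $\sigma$ in every slot. Hence $\sigma$ violates at most an $hf$ fraction of the constraints.

If $hf<\beta$, then $\sigma|_X$ is within distance $hf/\beta$ of the encoding of some $z\in Z$. It therefore differs from that encoding in at most an $h^2f/\beta$ fraction of the blocks. The first prover's view equals $z|_\tau$ except with probability $hf+h^2f/\beta\le\Lambda f$. So the probability of winning given $m\ne0$ is at most $\alpha+\Lambda f$. This bound is trivial if $hf\ge\beta$. Since $\lambda\Lambda=1-\lambda$, the value of the game is at most
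$$(1-\lambda)(1-f)+\lambda(\alpha+\Lambda f)=1-\lambda+\lambda\alpha=:V.$$

**Repetition.** Choose $\rho$ from the concentration theorem with $\xi=\lambda\delta/2$ and $\nu=\delta^2/2$, and large enough that $e^{-2\xi^2\rho}\le1/2$. This choice depends on neither the input nor $y$.

Suppose that a $\theta$ fraction of the checks have an accepted answer with $\min(a,b)>\alpha+\delta$. In the repeated game, let the first prover use the local assignments behind such an answer whenever one exists. Let the second prover ignore the flags and answer according to $\Pi$.

Condition on such a check. With probability $b>\delta$ over the slots, the provers agree in all $\rho$ copies, and so they win every copy with flag $0$. The number of copies lost with a nonzero flag depends only on the flags. It is a sum of independent indicators with total mean
$$\lambda(1-a)\rho\le\lambda(1-\alpha-\delta)\rho .$$
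By Hoeffding's inequality, it is at most $\lambda(1-\alpha-\delta/2)\rho$ with probability at least $1/2$.

The slots and flags are independent. The provers therefore win at least $(V+\xi)\rho$ copies with probability at least $\theta\delta/2$. The concentration theorem gives $\theta\le\delta$, which proves part 2. ∎

### A.4 Proof of Theorem 5

Choose an integer $M\ge4/\delta$ and put $\delta'=1/M^2$. Take $G_0$ and $\mu$ from Lemma 8 with parameter $\delta'$. For $\ell=1,\dots,M$, we construct a game $G_\ell$ with tests that satisfy four properties.

- **(a)** $G_\ell$ is a sequence of copies of $G_0$, played one after another. Each label may carry an additional *tag* from a constant alphabet.
- **(b)** Every cell is read by some test. The cell at a uniform entry of a uniform test, conditioned on the copy containing it, has law $\mu$.
- **(c)** If $\varphi$ is true, the planner can make every copy valid and every score equal to $1$.
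- **(d)** If $\varphi$ is false, every strategy has $\mathbb E\,(\mathrm{score}_\tau(y)-1/\ell)_+\le3\delta'(\ell-1)$.

**Base case.** Let $G_1=G_0$. A test reads one cell drawn from $\mu$ and accepts every symbol.

**Inductive step.** Let $Z$ be the set of tables of $G_{\ell-1}$ in which every copy is valid when tags are ignored. Apply Lemma 9 with parameter $\delta'$ to $Z$ and the tests of $G_{\ell-1}$.

To form $G_\ell$, append one new copy of $G_0$ for each $w\in\mathcal W$, with tags in $\Sigma'$. Write $(w,v)$ for cell $v$ of that copy.

A new test consists of a uniform check and an independent cell $v\sim\mu$. It reads the $\rho q$ old entries of $\tau_1,\dots,\tau_\rho$ and the $d$ new cells $(w_1,v),\dots,(w_d,v)$. Repeat each old entry $(\ell-1)d$ times and each new entry $\rho q$ times. The new entries then have total weight $1/\ell$. A view is accepted if:

- repetitions of an entry have equal symbols;
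- its part on each $\tau_i$ lies in $\mathrm{Acc}_{\tau_i}$; and
- its old symbols and new tags form an accepted answer to the check.

Properties (a) and (b) follow from the construction. For (c), the planner first plays $G_{\ell-1}$ as in (c) and computes the proof $\Pi$ from Lemma 9. It then plays each new copy $w$ validly, writing the tag $\Pi(w)$ in all of its cells.

For (d), fix the final table and let $y$ be its old part. For each $v$, define a proof $\Pi_v$ by letting $\Pi_v(w)$ be the tag in cell $(w,v)$. Consider an accepted view, and let $a,b$ be its agreements with $y$ and $\Pi_v$. Its agreement with the final table is at most
$$\Big(1-\frac1\ell\Big)a+\frac b\ell\ \le\ \max\Big\{\Big(1-\frac1\ell\Big)a,\ \frac1\ell\Big\}+\min(a,b)\ \le\ \frac1\ell+\Big(a-\frac1{\ell-1}\Big)_++\min(a,b).$$

We bound the last two terms after maximizing over accepted views. First, $a\le\frac1\rho\sum_i\mathrm{score}_{\tau_i}(y)$. By convexity and induction, the middle term has expectation at most $3\delta'(\ell-2)$.

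Second, Lemma 9 applies for each fixed $v$, so the last term has expectation at most $\mathbb E\,\alpha(y)+2\delta'$. By (b), $\alpha(y)$ is at most a fixed weighted average, over the copies, of the maximum in Lemma 8. Conditioned on the earlier history, play in each copy is a strategy for $G_0$. Hence $\mathbb E\,\alpha(y)\le\delta'$, and (d) follows.

**Conclusion.** There are constantly many steps. Each takes polynomial time and keeps the alphabets and the test length constant. If $\varphi$ is false, the expected score in $G_M$ is at most $1/M+3\delta'M\le\delta$.

Finally, if some $\mathrm{Acc}_\tau$ is empty, then $\varphi$ is false by (c). In that case we output a one-cell game with at least $1/\delta$ coin values and one test that accepts a single symbol. ∎

## B Proof of Theorem 6

Choose $k$ with $(1-1/k)^k\ge1/e-\varepsilon/2$. Take the game $G$ and tests $\mathcal T$ from Theorem 5 with $\delta=\varepsilon/k^2$. Let $\Sigma$ be the set of all symbols of $G$.

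**Cells.** For each depth $j\in[k]$ and each $\tau_{<j}=(\tau_1,\dots,\tau_{j-1})\in\mathcal T^{j-1}$, create a copy $G[\tau_{<j}]$. Play the copies one after another in order of depth. In every cell of $G[\tau_{<j}]$, extend the label by a *report*
$$(\zeta^1,\dots,\zeta^{j-1})\in\mathrm{Acc}_{\tau_1}\times\dots\times\mathrm{Acc}_{\tau_{j-1}}.$$
Different cells may give different reports. The label sets still have constant size.

**Elements.** A random *marking* $\chi$ marks each word in $\Sigma^j$ with probability $1/(k-j+1)$, independently over all words and all $j\in[k]$. It can be drawn from a uniform probability space $\Omega$ of constant size. Let
$$U=\mathcal T^k\times[q]^k\times\Omega .$$

An element $(\tau_1,\dots,\tau_k,m_1,\dots,m_k,\chi)$ can be covered only by its $k$ *candidates*. Candidate $j$ is the cell $v(\tau_j,m_j)$ of $G[\tau_{<j}]$. Suppose this cell has symbol $\sigma_j\in\Sigma$ and report $(\zeta^1,\dots,\zeta^{j-1})$. Its word is
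$$W_j=(\zeta^1_{m_1},\dots,\zeta^{j-1}_{m_{j-1}},\sigma_j).$$
The candidate covers the element if $W_j$ is marked and no proper prefix of $W_j$ is marked. This rule depends only on the element and the candidate's own label and coin, so it defines the sets $Y_v$. For any fixed word $W_j$, the probability of covering is
$$\frac1{k-j+1}\prod_{i<j}\Big(1-\frac1{k-i+1}\Big)=\frac1k.\tag{2}$$

**Completeness.** If $\varphi$ is true, play every copy so that all tests accept. In each cell of $G[\tau_{<j}]$, let $\zeta^i$ be the true view of $G[\tau_{<i}]$ at $\tau_i$. Then $W_j=(\sigma_1,\dots,\sigma_j)$ for every $j$. Words of length $k$ are always marked, so there is a first marked $W_j$. Candidate $j$ covers the element.

**Soundness.** Let $\varphi$ be false and fix $i<j$. Condition on the whole play and on every coordinate of the element except $m_i$. This fixes candidate $j$ and its report $\zeta^i\in\mathrm{Acc}_{\tau_i}$.

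For $W_i$ to be a prefix of $W_j$, the symbol $\zeta^i_{m_i}$ must equal the symbol of cell $v(\tau_i,m_i)$ in $G[\tau_{<i}]$. Over $m_i$, this has probability at most the score of $\tau_i$ on that copy. Its expectation is at most $\delta$ by Theorem 5. With probability at least $1-\varepsilon/2$, therefore, none of $W_1,\dots,W_k$ is a prefix of another.

Fix such words. The marking is independent of them. Let $\xi_j=1/(k-j+1)$ if no proper prefix of $W_j$ is marked, and let $\xi_j=0$ otherwise. The marks on $W_1,\dots,W_k$ are independent of each other and of the marks on all their proper prefixes. Hence
$$\Pr_\chi[\text{uncovered}]=\mathbb E\prod_j(1-\xi_j)\ \ge\ \prod_j(1-\mathbb E\,\xi_j)=\Big(1-\frac1k\Big)^k .$$
The inequality is Harris's inequality, since each $1-\xi_j$ is a nonnegative increasing function of independent marks. The last equality is (2).

The expected payoff is thus at most $1-(1-1/k)^k+\varepsilon/2\le1-1/e+\varepsilon$. ∎

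## C Proofs for RMAB-G

### C.1 Proof of Theorem 1

Take the game from Theorem 6 with parameter $\varepsilon/2$, and create one arm per cell. Its state consists of a clock, a label, and a coin. All clocks start together and advance deterministically.

The first $T_0$ steps simulate the game, and all $p_i$ vanish during them. In each round, each cell $v$ of that round has its own window of $|A_v|$ steps. A pull during this window advances its label cyclically. After all windows of the round, its arms draw their coins in one further step. Labels and coins never change at other times.

Every policy induces a strategy for the game, because the labels of a round are frozen before its coins appear. Conversely, every strategy can be carried out with at most one pull per step.

From time $T_0$ on, the clocks cycle through $U$. When the clock shows $u$, arm $v$ has $p_v=1$ if $u\in Y_v(y_v)$ and $p_v=0$ otherwise. Let $x_t$ indicate that $t\ge T_0$ and the current element is covered. The reward at time $t$ is at most $x_t$, and a single pull attains it.

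Let $c$ be the payoff of the game. Every partial sum of $x_t-c$ has absolute value at most $T_0+|U|$. So the long-run average of $x_t$ is $c$, and summation by parts gives
$$\Big|(1-\gamma)\sum_t\gamma^tx_t-c\Big|\le\frac{T_0+|U|}{H}.$$
Taking $H=\lceil2(T_0+|U|)/\varepsilon\rceil$ proves hardness for both objectives and every $K\ge1$.

For membership in PSPACE, truncate the discounted objective after $O(H)$ steps, so that the error is less than half the gap. Depth-first backward induction computes the truncated optimum in polynomial space. ∎

### C.2 Proof of Proposition 2

The Subset reward is an average of Probability rewards, one for each $u\in U$. The argument below applies term by term, so we give it for one Probability reward.

Assume $\mathrm{OPT}>0$. Then some arm can reach a rewarding state within $|\mathcal S|$ steps, so $\mathrm{OPT}\ge2^{-\mathrm{poly}}$. We can therefore choose a polynomial horizon $T$ with $\gamma^T\le\mathrm{OPT}/(9N)$.

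Let $x_{i,t}(s,a)$ range over the state-action probabilities of arm $i$ for $t<T$. These are described by linear flow constraints. Put $e_{i,t}=\sum_sx_{i,t}(s,1)p_i(s)$, and use linear programming to maximize
$$(1-\gamma)\sum_{t<T}\gamma^t\min\Big(1,\sum_ie_{i,t}\Big).$$
By the union bound, the maximum is at least $\mathrm{OPT}-\gamma^T$.

Run the arms independently according to the solution. The expected reward at time $t$ is $1-\prod_i(1-e_{i,t})$. By AM–GM and concavity, as in [6], this is at least $\big(1-(1-1/N)^N\big)\min(1,\sum_ie_{i,t})$. Also,
$$(1-1/N)^N\le e^{-1-1/(2N)}\le\frac1e-\frac1{9N}.$$
The value is therefore at least
$$\Big(1-\frac1e+\frac1{9N}\Big)\Big(1-\frac1{9N}\Big)\mathrm{OPT}\ \ge\ \Big(1-\frac1e\Big)\mathrm{OPT}.\qquad∎$$

### C.3 Proof of Corollary 3

We may assume $\varepsilon\le1/e$. Apply Theorem 1 with parameter $\varepsilon/4$. If $\varphi$ is true, some polynomial-size policy has value at least $1-1/e+3\varepsilon/4$. If $\varphi$ is false, every policy has value at most $1-1/e+\varepsilon/4$.

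Merlin sends the circuit of a policy. Arthur estimates its value to within $\varepsilon/8$ by repeatedly simulating $O(H\log(1/\varepsilon))$ steps. This is an MA protocol for a PSPACE-complete problem. If the circuit has SAT gates, Arthur uses a SAT oracle, which gives $\mathrm{PSPACE}\subseteq\mathrm{MA}^{\mathrm{NP}}\subseteq\Sigma_3^p$. ∎

### C.4 Proof of Theorem 4

Take the game from Theorem 6 with parameter $\varepsilon/2$, again with one arm per cell. Let $M$ be the smallest integer that is at least $3$, $8N/\varepsilon$, and $\max_v|A_v|$. An arm $v$ from round $j$ passes through three phases.

1. **Open.** A pull advances its label cyclically. In each step it becomes locked with probability $M^{-3(2j-1)}$.
2. **Locked.** Its label is frozen. In each step it draws its coin and becomes final with probability $M^{-3(2j)}$.
3. **Final.** Its state never changes, and its set is $Y_v(y_v)$.

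Its set is empty in the first two phases. Each arm has $|A_v|(2+|B|)$ states, which is a constant. All probabilities have polynomial bit length.

Call locking in round $j$ *stage $2j-1$*, and call drawing a coin in round $j$ *stage $2j$*. The $2N$ waiting times are independent of the coins and unaffected by actions. By a union bound and Markov's inequality, a waiting time at stage $s$ lies in $[M^{3s-1},M^{3s+1}]$ except with probability $2/M$.

With probability at least $1-\varepsilon/2$, every event at every stage $s$ therefore occurs during $[M^{3s-1},2M^{3s+1}]$. The stages then occur in order, and each is preceded by a gap of at least $M^2$ steps.

Condition on any such waiting times. Every policy induces a strategy for the game, and the planner has enough time to carry out any strategy. The average reward is at most the final payoff, with equality when all final arms are pulled. Hence the optimal average reward is at least $1-\varepsilon/2$ if $\varphi$ is true, and at most $1-1/e+\varepsilon$ if $\varphi$ is false. ∎
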